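# Secretive interaction: labels in place of self-reference

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive inference; Interactive learning; Secrecy; Padding

**Abstract.** Among $n$ recursive players who exchange conjectures about one another, there can be one who learns back everybody who learns him. Skapinakis proved this with the strictly increasing form of the Operator Recursion Theorem, extending a two-player result of Case and Kötzing. We give a proof that uses no recursion theorem and no self-reference. It needs only the s-m-n theorem and the fact that unreachable states do not affect a Turing machine. We also give a short proof of the companion result that learning all other players is possible.

## 1. Introduction and motivation

In Gold's model of learning [5], the data do not depend on what the learner says. Montagna and Osherson [8] studied players who react to each other, and Case and Kötzing [3,4] asked whether one player can find a program for the behaviour of another without the other doing the same. They showed that against some opponents this is impossible. Skapinakis [11] extended the setting to $n$ players. His main result is that any given players can be learned [11, Theorem 3.2], but that some player cannot be learned in secret [11, Theorem 3.3].

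The idea behind the impossibility comes from these papers, and we keep it. If each output of $g$ reveals the preceding output of $h$, then a program for the behaviour of $g$ yields one for the behaviour of $h$. The difficulty is an apparent circle: the outputs of $g$ must be programs that decode the outputs of $g$. In [11], which adapts [4, Theorem 4.3], decoding means inverting a component of $g$. That component must therefore be injective and must output programs that call its own inverse. It is obtained from Case's Operator Recursion Theorem (ORT) [2]. We know of no earlier proof that avoids this self-reference.

We remove the circle by fixing the decoder before the player. Every program carries a *label*, which can be read from its text and set at will. Our player labels each conjecture with the output he has just received. His conjectures only have to read labels, so they never refer to him.

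Storing data in a conjecture by padding is a standard device in inductive inference. See [1] for an example with iterative learners, and [7] for a similar encoding in language generation. Also close is [11, Theorem 3.4], where s-m-n suffices to protect *another* injective player, given in advance. Our contribution is the observation that padding can replace self-reference in the secrecy theorem itself.

Sample results: coordination needs a single diagonal substitution (Theorem 3.1); the failure of secrecy needs none (Theorem 3.2, the main proof); the other two uses of ORT in [11] can also be removed (Section 4).

## 2. Background

We use the model of [11]. Fix an effective encoding of Turing machines, and let $\phi_e$ be the partial function computed by the machine with code $e$. *Recursive* means computable and total. Write $f[m]$ for the array $(f(0),\dots,f(m-1))$, and $\mathrm{last}(\sigma)$ for the final entry of an array $\sigma$, or $0$ if $\sigma$ is empty. With $n\ge2$ players, $\langle\cdot\rangle$ is a recursive bijection $\mathbb N^{n-1}\to\mathbb N$, and $(a)_j$ is the $j$th component of the tuple encoded by $a$. For $n=2$, both maps are the identity.

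A *player* is a recursive function of $n-1$ arrays. The interaction $X(h_1,\dots,h_n)=(p_1,\dots,p_n)$ is given by $p_i(0)=0$ and, for $m\ge1$,
$$p_i(m)=h_i(p_1[m],\dots,p_{i-1}[m],p_{i+1}[m],\dots,p_n[m]).$$
We call $p_i$ the *behaviour* of $h_i$. An output lists one code for each of the other players, in order. Thus the *conjecture* of $h_i$ about $h_j$ at stage $m$ is $(p_i(m))_j$ if $j<i$, and $(p_i(m))_{j-1}$ if $j>i$.

**Definition 2.1.** The player $h_i$ *XBc-learns* $h_j$ if, at all but finitely many stages, his conjecture about $h_j$ is a code for $p_j$. If these conjectures also converge, he *XEx-learns* $h_j$. If they take finitely many values, he *XFEx-learns* $h_j$. He *XBcs-learns* $h_j$ if he XBc-learns $h_j$ and $h_j$ does not XBc-learn him.

### 2.1. Writing and labelling programs

**Theorem 2.2** (s-m-n [6,10]). *For each $r\geq 1$ there is a recursive $s$ such that $\phi_{s(e,a_1,\dots,a_r)}(x)=\phi_e(a_1,\dots,a_r,x)$ for all arguments.*

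The *label* $\ell(e)$ of a code $e$ is the exponent of $2$ in the number of states of machine $e$. The function $\ell$ is recursive. The next lemma is ordinary padding.

**Lemma 2.3.** *For every partial recursive $F$ there is a recursive $c$ such that, for all $a$ and $x$,*
$$\phi_{c(a)}(x)=F(a,x)\qquad\text{and}\qquad \ell(c(a))=a.$$

**Proof.** Given $a$, use s-m-n to write a machine for $x\mapsto F(a,x)$. If it has $t$ states, add unreachable states until it has $2^a(2t+1)$. Let $c(a)$ be the code of the result. □

The choice of Turing machines, which is that of [11], is inessential. For any acceptable numbering $\psi$ there is a recursive permutation $\pi$ with $\psi_{\pi(e)}=\phi_e$ [9], and the lemma then holds for $\psi$ with $\ell\circ\pi^{-1}$ and $\pi\circ c$.

## 3. Multi-player interaction

The two proofs in this section are independent of each other, and both cover any number of players.

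### 3.1. Coordination

The positive result is derived in [11] from Smullyan's Extended Recursion Theorem [12], with one fixed point for each player. Kleene's diagonal substitution [6], made once, gives all the codes together.

**Theorem 3.1** ([11, Theorem 3.2]). *Let $n=r+k\ge2$. For any players $g_1,\dots,g_k$ there are constant players $h_1,\dots,h_r$, each of whom XEx-learns all the others in $X(h_1,\dots,h_r,g_1,\dots,g_k)$.*

**Proof.** For $y\in\mathbb N$, let $h_i^y$ be the constant player whose output lists the numbers $s(y,y,j)$ for $j\in\{1,\dots,n\}\setminus\{i\}$, in order of $j$. Let $u$ be a code for the recursive function that maps $(y,j,x)$, for $1\le j\le n$, to the output of the $j$th player at stage $x$ of $X(h_1^y,\dots,h_r^y,g_1,\dots,g_k)$.

Take $h_i=h_i^u$, and let $p_1,\dots,p_n$ be the resulting behaviours. From stage $1$ on, the conjecture of $h_i$ about the $j$th player is $s(u,u,j)$, and
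$$\phi_{s(u,u,j)}(x)=\phi_u(u,j,x)=p_j(x).\qquad\square$$

### 3.2. Failure of secrecy

With two players, the whole strategy is this. On receiving $a$, answer with the program

> "on input $x$, return the label of $\phi_a(x+1)$",

and give that program the label $a$. With more players, do the same for each opponent.

**Theorem 3.2** ([4] for $n=2$; [11, Theorem 3.3]). *For every $n\ge2$ and every position in the interaction, there is a player $g$ who, in that position and against any $n-1$ opponents, XBc-learns each opponent that XBc-learns him. Hence $g$ cannot be XBcs-learned.*

**Proof.** Number the opponents $1,\dots,n-1$ in order, and let $d_i$ be the component in which opponent $i$ places his conjecture about $g$. It depends only on the positions; if $g$ comes last, then $d_i=n-1$. By Lemma 2.3, take recursive functions $c_i$ with
$$\phi_{c_i(a)}(x)=\ell\Big(\big(\phi_{(a)_{d_i}}(x+1)\big)_i\Big)\qquad\text{and}\qquad \ell(c_i(a))=a. \tag{1}$$
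Define the player
$$g(\sigma_1,\dots,\sigma_{n-1})=\big\langle c_1(\mathrm{last}(\sigma_1)),\dots,c_{n-1}(\mathrm{last}(\sigma_{n-1}))\big\rangle .$$
In any interaction, let $q$ be the behaviour of $g$ and $p_i$ that of opponent $i$. For every $x\ge0$, the definition of $g$ gives
$$(q(x+1))_i=c_i(p_i(x)). \tag{2}$$

Suppose that opponent $i$ is right about $g$ at stage $m$, that is, $(p_i(m))_{d_i}$ is a code for $q$. By (2), the conjecture of $g$ about him at stage $m+1$ is $c_i(p_i(m))$. By (1) and (2), for every $x\ge0$,
$$\phi_{c_i(p_i(m))}(x)=\ell\big((q(x+1))_i\big)=\ell\big(c_i(p_i(x))\big)=p_i(x).$$
So if opponent $i$ is right about $g$ from stage $N$ on, then $g$ is right about him from stage $N+1$ on. □

There is no fixed point in (1): the expression defining $\phi_{c_i(a)}$ mentions neither $c_i$ nor $g$. Also, $g$ only writes programs and never runs them, so he is total even when his opponents conjecture partial functions.

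## 4. Special players

### 4.1. Memory and convergence

The player built in [11, Theorem 3.3] is injective on whole histories, so he never repeats a conjecture. Ours depends only on the latest output of each opponent. This gives some convergence at no extra cost.

**Corollary 4.1.** *Let $g$ be the player constructed in Theorem 3.2. If an opponent XEx-learns all the other players, then $g$ XEx-learns him. The same holds for XFEx.*

**Proof.** By Theorem 3.2, $g$ XBc-learns this opponent, say opponent $i$. The sequence $p_i(m)$ converges in the first case and has finite range in the second. The same is then true of the conjectures $c_i(p_i(m))$. □

### 4.2. Consistent and self-describing players

ORT is used twice more in [11], both times with two players. The modifications made there also apply to our construction.

A player is *consistent* if his conjecture on any array $\sigma$ computes $\sigma(x)$ for all $x<|\sigma|$. For the second notion, identify arrays with numbers so that the array $(0)$ is the number $0$. A player $g$ is *self-describing* if $g(0)$ is a code for $g$.

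**Theorem 4.2** ([11, Theorems 4.2 and 3.5]). *Some consistent player, and some self-describing player, cannot be XBcs-learned.*

**Proof.** Write $p$ for the behaviour of the opponent and $q$ for that of $g$.

For consistency, label each conjecture with the whole history. Lemma 2.3 gives a recursive $g$ with $\ell(g(\sigma))=\sigma$ and
$$\phi_{g(\sigma)}(x)=\begin{cases}\sigma(x)&\text{if }x<|\sigma|,\\ \mathrm{last}\big(\ell(\phi_{\mathrm{last}(\sigma)}(x+1))\big)&\text{otherwise.}\end{cases}$$
This player is consistent, and $\ell(q(x+1))=p[x+1]$ for all $x$. If $p(m)$ is a code for $q$, both branches therefore give $\phi_{q(m+1)}(x)=p(x)$.

For self-description, use Lemma 2.3 to obtain $c$ with $\ell(c(a))=a$, $\phi_{c(a)}(0)=0$, and $\phi_{c(a)}(x)=\ell(\phi_a(x+1))$ for $x\ge1$. Let $u$ be a code for the function that maps $(y,\sigma)$ to $s(y,y)$ if $\sigma=(0)$, and to $c(\mathrm{last}(\sigma))$ otherwise. Then $g=\phi_{s(u,u)}$ is self-describing, and $q(x+1)=c(p(x))$ for $x\ge1$. If $m\ge1$ and $p(m)$ is a code for $q$, then $\phi_{q(m+1)}(0)=0=p(0)$ and, for $x\ge1$, $\phi_{q(m+1)}(x)=\ell(q(x+1))=p(x)$.

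In both cases, $g$ XBc-learns any opponent who XBc-learns him. □

## 5. Conclusion

Secrecy fails because a conjecture can do two jobs at once: its text records the opponent's last output, and the function it computes reads such records. Once the way of reading them is fixed in advance, the proof no longer needs recursive operators, an injective fixed point, or a search for preimages. Self-reference remains only in Theorem 3.1, where learners must predict reactions to their own conjectures, and for self-describing players, whose definition demands it.
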